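# Mean-based algorithms: Swap regret, spanning trees, and exploitation

Claude

*Autonomous unpublished manuscript*

## Abstract

A mean-based algorithm rarely plays an action whose average past reward is clearly below the best one. Such algorithms can have sublinear external regret, but known examples show that they incur linear swap regret and that opponents can exploit them. This work determines the size of both effects.

We describe a run by the matrix that records what each action would have earned while each other action was played. Up to scaling, an adversary can force every mean-based algorithm into any mixture of rooted spanning trees on the action set. Conversely, the matrix of the bandit algorithm Exp3 always lies below such a mixture, up to a sublinear error.

This gives the optimal regret against every rule for swapping actions. With $k\ge3$ actions and any mean-based rate, the optimal worst-case swap regret is $\frac{k-2}{k-1}T+o(T)$, and the optimal internal regret is $\frac12T+o(T)$.

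We also show that an opponent with nonnegative payoffs obtains at most $k-1$ times its Stackelberg value from a mean-based no-regret algorithm. This factor is tight for every such algorithm.

## 1 Introduction

An online learner chooses among $k$ actions in each round and is judged against some way of modifying its choices in hindsight. External regret allows all choices to be replaced by one fixed action. Swap regret allows a separate replacement for each action.

Durmann and Kleber (2026) ask which regret properties mean-based algorithms have. They show that a variant of Exp3 is both mean-based and no-external-regret under bandit feedback. They also remark that stronger notions of regret appear to be out of reach, and that their analysis gives no tight quantitative bounds. This paper gives tight bounds for the stronger notions.

### 1.1 Why should we measure swap regret exactly?

We see three reasons to go beyond the fact that swap regret is linear.

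**Room for improvement.** The mean-based condition leaves an algorithm free whenever actions are nearly tied. A slow rate $\gamma_t$ enlarges this freedom, so one might hope to make the swap regret a small fraction of $T$.

**Intermediate guarantees.** Many classes of modification rules lie between external and swap regret. An example for one rule says little about the others.

**Exploitation.** Swap regret is what allows an opponent to earn more than its Stackelberg value. To judge this weakness, we need to know how large the gain can be.

This leads to three questions.

1. *Against which modification rules can a mean-based algorithm have sublinear regret?*
2. *How much regret is unavoidable against the remaining rules?*
3. *How much can an opponent gain?*

### 1.2 Contributions of this paper

We answer these questions for unknown horizons and oblivious adversaries. The lower bounds hold even with full feedback, and the matching upper bounds need only bandit feedback.

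1. We show that the worst case of mean-based learning is described by the polytope of rooted spanning trees (Theorems 1 and 2). The factor by which a randomized modification rule can outperform the best mean-based algorithm is the weight of a maximum spanning arborescence.
2. For every map $\phi$ from actions to actions, the optimal regret against $\phi$ is $(1-1/\kappa(\phi))T+o(T)$, where $\kappa(\phi)$ is an explicit integer (Theorem 3). The Exp3 variant of Durmann and Kleber attains all these values at once.
3. The worst-case exploitation factor of every mean-based no-regret algorithm is exactly $k-1$ (Theorem 4). The upper bound fails if either of the two properties is dropped.

### 1.3 Related work

#### 1.3.1 Mean-based algorithms and swap regret

Braverman et al. (2018) introduced mean-based algorithms. We use the unknown-horizon definition studied by Durmann and Kleber (2026). Algorithms with sublinear swap regret exist (Blum and Mansour, 2007), but exponential weights can have linear internal regret (Stoltz and Lugosi, 2005). That mean-based algorithms in general have linear swap regret follows from the results of Deng et al. (2019) described below. Arunachaleswaran et al. (2024) study the set of outcomes that an opponent can induce in a fixed game, including against mean-based learners.

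Linear growth is therefore known. To our knowledge, the optimal constants and the connection to spanning trees are new.

#### 1.3.2 Exploitation of mean-based algorithms

The closest work is that of Deng et al. (2019). They show that an optimizer cannot beat its Stackelberg value against a no-swap-regret learner, or against a no-regret learner with two actions. They also give a game with three learner actions in which it does beat this value against mean-based learners. Mansour et al. (2022) show that linear swap regret can always be exploited in some game. Hartline (2026) gives a recent exposition of manipulability.

Guruganesh et al. (2024) study "free-fall" contracts, which first build up the learner's cumulative rewards and then let them fall. The resulting gains can grow with the number of actions, but they erode when the horizon is uncertain. Our game in Section 6.4 borrows this build-and-fall idea. It also returns the learner to a tie, so the gain can be sustained indefinitely.

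## 2 Preliminaries

We first fix the learning model and then introduce the trees that appear in our results.

### 2.1 Setting and notation

There are $k\ge2$ actions, forming the set $[k]$. An *environment* is a fixed sequence of reward vectors $x_t\in[0,1]^k$, and $\sigma_t=\sum_{s\le t}x_s$. In round $t$ the algorithm draws $a_t$ from a distribution $p_t$ that depends on its past observations. We write $\bar p_t(a)=\mathbb P(a_t=a)$ for the unconditional probability.

The unit vectors are $e_a$, and $\mathbf 1$ is the all-ones vector. Constants in $O(\cdot)$ may depend on $k$ and other fixed parameters, but not on time or on the environment. A *rate* is a nonincreasing sequence $\gamma_t\to0$ with $\gamma_0=1$.

**Definition 1 (Mean-based algorithm).** Action $a$ is *dominated* at time $t$ if $\max_b\sigma_t(b)-\sigma_t(a)>t\gamma_t$. An algorithm is *$\gamma_t$-mean-based* if, in every environment, $\bar p_{t+1}(a)\le\gamma_t$ whenever $a$ is dominated at time $t$. It is *mean-based* if this holds for some rate.

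We summarize a run by the *reward matrix*

$$X_T(a,b)=\sum_{t=1}^T\bar p_t(a)\,x_t(b).$$

Its trace $A_T$ is the algorithm's expected reward. Column $b$ sums to $\sigma_T(b)$.

**Definition 2 (Regret).** The regret against a rule $\phi:[k]\to[k]$ is

$$R_T(\phi)=\sum_a X_T(a,\phi(a))-A_T.$$

*Swap regret* is its maximum over all rules. *Internal regret* is its maximum over rules that move exactly one action, and *external regret* is its maximum over constant rules.

Let $\rho_T$ be the supremum of the external regret over all environments and all times up to $T$. The algorithm is *no-regret* if $\rho_T=o(T)$.

### 2.2 Definition of the tree polytope

**Definition 3 (Tree polytope).** A *tree* is a map $f:[k]\to[k]$ with a fixed point $z$, called the root, that every action reaches under iteration of $f$. We call $f(b)$ the *parent* of $b$, so the root is its own parent. Let $\ell(f)=|f([k])|$ be the number of parents, and define

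$$Z^f(a,b)=\mathbb 1[f(b)=a].$$

The *tree polytope* $\mathcal P_k$ is the convex hull of the matrices $Z^f$.

For a nonnegative $k\times k$ matrix $W$, put

$$\kappa(W)=\max_{Z\in\mathcal P_k}\langle W,Z\rangle=\max_f\sum_bW(f(b),b).$$

For each choice of root this is a maximum-weight arborescence problem, so $\kappa(W)$ can be computed in polynomial time (Edmonds, 1967).

For comparison, sublinear internal regret means that $X_T(a,b)\le X_T(a,a)+o(T)$. Thus $X_T$ lies below $A_T$ times a mixture of *stars*, up to $o(T)$, where a star is a tree with constant $f$. We will see that mean-based learning replaces stars by arbitrary trees.

## 3 Upper bound with bandit feedback

We use the following variant of Exp3. Let $\eta_t=t^{-1/3}$ and $\epsilon_t=t^{-1/4}$, with $\eta_0=\epsilon_0=1$. Let $\hat x_t(a)=x_t(a)\mathbb 1[a_t=a]/p_t(a)$ and $\hat\sigma_t=\sum_{s\le t}\hat x_s$. For nonempty $C\subseteq[k]$, define a distribution on $C$ by

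$$q^C_{t+1}(b)=\frac{\exp(\eta_t\hat\sigma_t(b))}{\sum_{c\in C}\exp(\eta_t\hat\sigma_t(c))}.$$

The algorithm plays $p_{t+1}=(1-\epsilon_t)q_{t+1}^{[k]}+\epsilon_t\mathbf 1/k$. Durmann and Kleber (2026, Section 5.3) prove that it is mean-based.

**Theorem 1.** *There is a constant $K=K(k)$ such that, for every environment and every $T\ge1$, the reward matrix of Exp3 satisfies*

$$X_T\le\big(A_T+KT^{11/12}\big)\,Z\quad\text{entrywise, for some }Z\in\mathcal P_k.$$

The reason is that exponential weights has small regret within every subset of the actions, even a subset that it rarely plays. These guarantees turn out to be the inequalities that exclude cycles from a tree.

**Lemma 1.** *For every nonempty $C\subseteq[k]$,*

$$\mathbb E\sum_{t=1}^T\langle q_t^C,x_t\rangle\ge\max_{b\in C}\sigma_T(b)-O(T^{11/12}).$$

The proof is the standard exponential-weights calculation and is given in Appendix A.1.

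We also use the matroid intersection polytope theorem (Edmonds, 1970). Let $r_1,r_2$ be the rank functions of two matroids on a finite set $E$. The theorem states that every $z\in\mathbb R_{\ge0}^E$ with $\sum_{e\in S}z_e\le\min\{r_1(S),r_2(S)\}$ for all $S\subseteq E$ is a convex combination of indicator vectors of common independent sets.

*Proof of Theorem 1.* Put $M=A_T+KT^{11/12}$. We claim that for sufficiently large $K$, every action $b$, and every nonempty $C$,

$$\sum_aX_T(a,a)\le M,\qquad \sum_aX_T(a,b)\le M,\qquad \sum_{\substack{a,c\in C\\a\ne c}}X_T(a,c)\le(|C|-1)M. \tag{1}$$

The first inequality is immediate. Lemma 1 with $C=[k]$, together with $\sum_{t<T}\epsilon_t=O(T^{3/4})$, gives

$$\max_b\sigma_T(b)\le A_T+O(T^{11/12}). \tag{2}$$

This proves the second inequality.

The third is trivial if $|C|=1$. Otherwise, for $c\in C$,

$$p_t(C\setminus\{c\})\le q_t^{[k]}(C\setminus\{c\})+\epsilon_{t-1}\le1-q_t^C(c)+\epsilon_{t-1}.$$

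Multiply by $x_t(c)$, sum over $c$ and $t$, and take expectations. By Lemma 1,

$$\sum_{\substack{a,c\in C\\a\ne c}}X_T(a,c)\le\sum_{c\in C}\sigma_T(c)-\max_{c\in C}\sigma_T(c)+O(T^{11/12}).$$

After the maximum is subtracted, $|C|-1$ cumulative rewards remain. Applying (2) to each proves (1).

Now define two matroids on $E=[k]^2$.

- In the first, a set is independent if it contains at most one pair from each column.
- In the second, a set is independent if it contains at most one diagonal pair and its other pairs form an undirected forest. Here $(a,b)$ and $(b,a)$ count as parallel edges. This is the direct sum of a rank-one matroid and a graphic matroid.

The rank $r_1(S)$ is the number of columns that $S$ meets. The rank $r_2(S)$ is $\sum_C(|C|-1)$, summed over the connected components of $S$, plus one if $S$ meets the diagonal. By (1), the matrix $X_T/M$ satisfies both sets of rank inequalities. It is therefore a convex combination of common independent sets.

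Read $(a,b)$ as an arc from $a$ to $b$. A common independent set is then a forest whose arcs point away from the roots, with at most one loop, which sits at a root. Let $z$ be that root, or any root if there is no loop. Making $z$ the parent of every root extends the set to a tree. Extending each set in the convex combination gives the required $Z$. ∎

## 4 Lower bound

Every point of the tree polytope can be forced on every mean-based algorithm.

**Theorem 2.** *Fix a rate $\gamma_t$ and a convex combination $Z=\sum_f\lambda_fZ^f$. Put $\ell=\sum_f\lambda_f\ell(f)$. There is an environment with rewards in $\{0,1\}$ in which every $\gamma_t$-mean-based algorithm satisfies*

$$\lim_{T\to\infty}\frac{X_T}{T}=\frac Z\ell.$$

The environment depends on neither the algorithm nor a horizon. The trace and all column sums of $Z$ equal one, so every such algorithm has sublinear external regret in it.

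The idea is to hold a parent slightly in the lead while its children catch up. The proof has three steps.

- **Section 4.1:** We choose epochs that are long relative to $t\gamma_t$ and short relative to $t$.
- **Section 4.2:** We construct a reward sequence for one tree.
- **Section 4.3:** We combine these sequences and take the limit.

### 4.1 Selection of time scales

For an epoch that starts after $s$ rounds, put

$$d=\lceil2s\gamma_s\rceil+1,\qquad n=\big\lceil\sqrt{(s+1)d}\,\big\rceil.$$

As $s\to\infty$, we have $d=o(n)$ and $n=o(s)$. Each epoch will have length $O(n)$, so for large $s$ it ends by time $2s$. Throughout such an epoch, $t\gamma_t\le2s\gamma_s<d$. Consequently,

$$\text{if $a$ leads all other actions by at least $d$ at time $t$, then }\ \bar p_{t+1}(a)\ge1-k\gamma_s. \tag{3}$$

### 4.2 Adversarial rewards for one tree

Fix a tree $f$ and an integer $m\ge1$, and suppose that all cumulative rewards are equal. Go through the parents $a\in f([k])$ in order of increasing distance from the root. For each parent, run a phase with three parts.

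1. For $d$ rounds, reward only $a$.
2. For $m$ rounds, reward exactly the actions in $f^{-1}(a)$.
3. For $d$ rounds, reward every action except $a$.

Parts 1 and 3 together add $d$ to every action. We subtract the initial value and these completed common shifts, and call the remaining cumulative reward the *level* of an action. Between phases, an action has level $m$ if its parent's phase has taken place, and level $0$ otherwise.

We claim that $a$ leads by at least $d$ throughout part 2 of its phase.

- If $a$ is the root, its phase comes first and $a\in f^{-1}(a)$. After $j$ rounds of part 2, it has level $d+j$ and all other actions have level at most $j$.
- If $a$ is not the root, its parent's phase has already taken place. It has level $m+d$, and all other actions have level at most $m$.

By (3), part 2 adds $m\,\mathbb 1[f(b)=a]$ to each entry $(a,b)$ of the reward matrix and nothing to the other rows, up to an error of $O(m\gamma_s)$. The whole sequence therefore lasts $\ell(f)(m+2d)$ rounds and adds

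$$mZ^f+O(m\gamma_s+d) \tag{4}$$

to the reward matrix. At its end every action has level $m$, so the tie is restored.

### 4.3 Evaluation of the reward matrix

In each epoch, run the sequence of Section 4.2 once for every tree with $\lambda_f>0$, using $m=\lceil\lambda_fn\rceil$. The epoch lasts $(\ell+o(1))n$ rounds. By (4), it adds $(Z+o(1))n$ to the reward matrix.

Summing over epochs gives $X_T/T\to Z/\ell$ along the ends of epochs. An unfinished epoch contributes only $o(T)$, so the limit holds along all $T$. This proves Theorem 2. ∎

Combining the two theorems gives the following statement.

**Corollary 1.** *Let $W$ be a nonnegative matrix. Exp3 satisfies*

$$\langle W,X_T\rangle\le\kappa(W)A_T+O(T^{11/12})$$

*in every environment. No mean-based algorithm satisfies such a bound with a smaller coefficient of $A_T$, even with an arbitrary $o(T)$ error.*

*Proof.* The bound follows from Theorem 1. For optimality, apply Theorem 2 to a tree $f$ that attains $\kappa(W)$. Then $A_T/T\to1/\ell(f)>0$ and $\langle W,X_T\rangle/A_T\to\kappa(W)$. ∎

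If $W$ is a stochastic matrix, then $\langle W,X_T\rangle$ is the reward of the randomized rule that replaces $a$ by $b$ with probability $W(a,b)$.

## 5 Mean-based algorithms and swap regret

We now specialize to deterministic rules, for which the tree problem has a closed-form solution.

### 5.1 The regret against each rule

For a rule $\phi$, write $\kappa(\phi)=\kappa(W)$ with $W(a,b)=\mathbb 1[\phi(a)=b]$. Call an action $b$ *good* for a tree $f$ if $\phi(f(b))=b$. Then $\kappa(\phi)$ is the largest possible number of good actions.

A cycle of $\phi$ is *isolated* if no action outside it is mapped into it. Fixed points count as cycles. Let $c(\phi)$ be the number of isolated cycles. Let $\iota(\phi)=1$ if there is an isolated fixed point, and $\iota(\phi)=0$ otherwise.

**Proposition 1.** *For every rule, $\kappa(\phi)=|\phi([k])|-c(\phi)+\iota(\phi)$. This number lies between $1$ and $k-1$. For $k\ge3$, it equals $1$ exactly for the identity and the constant rules.*

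The proof is in Appendix A.2.

**Theorem 3.** *Let $\phi$ be any rule.*

1. *For every rate, there is an environment in which every $\gamma_t$-mean-based algorithm satisfies $R_T(\phi)/T\to1-1/\kappa(\phi)$.*
2. *In every environment, Exp3 satisfies $R_T(\phi)\le(1-1/\kappa(\phi))T+O(T^{11/12})$.*

*Proof.* For part 1, take a tree $f$ with $\kappa(\phi)$ good actions and root $z$. Make $z$ the parent of $\phi(z)$ and of every action that is not good. The result is still a tree, and good actions remain good. By maximality, it has exactly $\kappa(\phi)$ good actions.

Every parent now has a good child: the root has $\phi(z)$, and the other parents have only good children. A good child of $a$ must equal $\phi(a)$, so each parent has exactly one. Hence $\ell(f)=\kappa(\phi)$. In the environment of Theorem 2, the average reward of the rule tends to $1$ and that of the algorithm tends to $1/\kappa(\phi)$.

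For part 2, let $B_T=\sum_aX_T(a,\phi(a))\le T$. For any $m\ge1$ and $D\ge0$,

$$B_T\le mA_T+D\quad\Longrightarrow\quad B_T-A_T\le\Big(1-\frac1m\Big)T+\frac Dm. \tag{5}$$

Corollary 1 supplies the hypothesis with $m=\kappa(\phi)$ and $D=O(T^{11/12})$. ∎

The optimal regret per round can thus take only the values $0,\frac12,\frac23,\dots,\frac{k-2}{k-1}$. A cyclic permutation of all actions has $\kappa=k-1$. For $k\ge3$, a rule that moves one action has $\kappa=(k-1)-(k-2)+1=2$. This answers the first two questions of the introduction.

**Corollary 2.** *Let $k\ge3$. Among mean-based algorithms, with either bandit or full feedback, the optimal worst-case swap regret is $\frac{k-2}{k-1}T+o(T)$ and the optimal worst-case internal regret is $\frac12T+o(T)$. Every rule other than the identity and the constant rules forces regret at least $\frac12T-o(T)$.*

### 5.2 Can a no-regret algorithm do worse?

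For internal regret, it cannot. If $\phi$ moves only one action, to $b$, then $B_T\le A_T+\sigma_T(b)\le2A_T+\rho_T$. By (5), every no-regret algorithm has internal regret at most $T/2+o(T)$. For $k\ge3$, mean-based algorithms therefore reach the largest internal regret that the no-regret property permits.

For swap regret, $B_T\le\sum_b\sigma_T(b)\le k(A_T+\rho_T)$ gives the bound $\frac{k-1}{k}T+o(T)$. This is weaker than the bound for Exp3, and it cannot be improved in general.

**Proposition 2.** *For $k\ge3$, some full-feedback algorithm is mean-based and no-regret and has worst-case swap regret $\frac{k-1}{k}T+o(T)$.*

The example is in Appendix A.3. It shows that Theorem 1 does not follow from the mean-based and no-regret properties alone.

## 6 Mean-based algorithms and exploitation

Consider a finite two-player game. An optimizer chooses a mixed action $\xi$, and the learner chooses $a\in[k]$. The learner receives $r(\xi,a)\in[0,1]$ and the optimizer receives $u(\xi,a)\ge0$, both linear in $\xi$. The *Stackelberg value* is

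$$V=\max\{u(\xi,a):a\in\operatorname{argmax}_b r(\xi,b)\}.$$

The optimizer may know the algorithm, and it fixes a sequence $\xi_1,\xi_2,\dots$ in advance. This induces the environment $x_t=r(\xi_t,\cdot)$ and gives the optimizer the expected payoff $U_T=\sum_{t\le T}\sum_a\bar p_t(a)u(\xi_t,a)$.

**Theorem 4.**

1. *In every game, every mean-based no-regret algorithm satisfies*
$$\limsup_{T\to\infty}\ \sup_{\xi_1,\dots,\xi_T}\frac{U_T}{T}\le(k-1)V.$$
2. *For every $\varepsilon>0$, there is a game with $V=1$ and the following property. For every rate, one sequence of optimizer actions achieves $\liminf_TU_T/T\ge k-1-\varepsilon$ against all $\gamma_t$-mean-based algorithms.*

The mean-based property limits the optimizer to about $VT$ from each of the $k$ learner actions. The no-regret property forces it to lose one of these $k$ shares. We proceed in four steps.

- **Section 6.1:** We bound the optimizer's payoffs using the generator of a Markov chain.
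- **Section 6.2:** We prove an inequality from the hitting times of this chain.
- **Section 6.3:** We deduce part 1.
- **Section 6.4:** We construct the game for part 2.

### 6.1 From payoffs to a Markov chain

This step bounds the optimizer's surplus by a weighted internal regret. The same connection underlies the no-swap-regret theorem of Deng et al. (2019).

Fix $v>V$ and an action $a$. On the compact set of $\xi$ with $u(\xi,a)\ge v$, action $a$ is never a best response. Hence, for sufficiently large $\Lambda>0$,

$$u(\xi,a)-\Lambda\max_b\big(r(\xi,b)-r(\xi,a)\big)<v\quad\text{for all }\xi.$$

By the minimax theorem, the maximum over $b$ can be replaced by an average under one distribution $\beta_a$ that does not depend on $\xi$. The inequality is strict, so we may perturb $\beta_a$ to have full support. Define

$$(Qx)(a)=\frac\Lambda v\sum_b\beta_a(b)\big(x(b)-x(a)\big),\qquad y_t=\mathbf 1+Qx_t.$$

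Then $Q$ generates a continuous-time Markov chain on $[k]$ with all transition rates positive, and

$$0\le u(\xi_t,a)\le v\,y_t(a)\quad\text{for all }t\text{ and }a. \tag{6}$$

### 6.2 Inequality from hitting times

**Lemma 2.** *There are $h>0$ and a distribution $\nu$ on $[k]$, depending only on $Q$, with the following property. If $x\in\mathbb R^k$ and $y=\mathbf 1+Qx\ge0$, then for every $a$,*

$$\sum_{b\ne a}y(b)\ge1+\frac{x(a)-\langle\nu,x\rangle}{h}.$$

*Proof.* Because all rates are positive, a function $\psi$ that satisfies $(Q\psi)(a)\le0$ at one of its minimizers $a$ is constant. We call this the minimum principle.

Let $\pi$ be the stationary distribution. Let $H(a,b)$ be the expected time to reach $b$ from $a$, with $H(b,b)=0$. Then

$$QH(\cdot,b)=-\mathbf 1+e_b/\pi_b. \tag{7}$$

Away from $b$, this is the first-step equation. The entry at $b$ follows from $\pi Q=0$.

We first show that

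$$(1-\pi_b)H(b,c)\ge\pi_bH(c,b)\quad\text{for all }b,c. \tag{8}$$

This is trivial for $b=c$. Otherwise let $\psi=(1-\pi_b)H(\cdot,c)+\pi_bH(\cdot,b)$. By (7), $Q\psi\le0$ away from $c$. The minimum principle shows that $c$ minimizes $\psi$, and $\psi(b)\ge\psi(c)$ is (8).

Choose $(a^*,b^*)$ to maximize $\pi_bH(a,b)$, let $h$ be the maximum, and put

$$\nu=\pi_{b^*}e_{a^*}+(1-\pi_{b^*})e_{b^*}.$$

By (8) and the triangle inequality for expected hitting times, every $c$ satisfies

$$\langle\nu,H(\cdot,c)\rangle\ge\pi_{b^*}\big(H(a^*,c)+H(c,b^*)\big)\ge h. \tag{9}$$

Now let $g=\sum_b\pi_by(b)H(\cdot,b)$. The coefficients $\pi_by(b)$ are nonnegative and sum to one. By (7), $Qg=y-\mathbf 1=Qx$, so $g-x$ is constant. The definition of $h$ gives $g(a)\le h\sum_{b\ne a}y(b)$, and (9) gives $\langle\nu,g\rangle\ge h$. Therefore

$$x(a)-\langle\nu,x\rangle=g(a)-\langle\nu,g\rangle\le h\sum_{b\ne a}y(b)-h.\qquad∎$$

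### 6.3 Evaluation of the optimizer's payoff

Fix $T$, and let $\Gamma_T=\sum_{t=0}^T\gamma_t=o(T)$. For each action $b$, let $t_b$ be the last round $t\le T$ such that $b$ is not dominated at time $t-1$. Such a round exists because no action is dominated at time $0$. Put $s=\min_bt_b$.

At time $t_b$, action $b$ trails the leader by at most $1+(t_b-1)\gamma_{t_b-1}\le\Gamma_T$. Thus

$$\sum_{t\le t_b}y_t(b)=t_b+(Q\sigma_{t_b})(b)\le t_b+O(\Gamma_T). \tag{10}$$

For $t_b<t\le T$, the mean-based property gives $\bar p_t(b)\le\gamma_{t-1}$. The vectors $y_t$ are bounded and nonnegative, so (6) yields

$$\begin{aligned}
\frac{U_T}{v}&\le\sum_b\sum_{t\le t_b}\bar p_t(b)y_t(b)+O(\Gamma_T)\\
&\le\sum_b\sum_{t\le t_b}y_t(b)-\sum_{t\le s}\sum_b\big(1-\bar p_t(b)\big)y_t(b)+O(\Gamma_T).
\end{aligned} \tag{11}$$

By (10), the first double sum in the last line is at most $s+(k-1)T+O(\Gamma_T)$. For the second, average Lemma 2 over $a\sim\bar p_t$ and sum over $t\le s$:

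$$\sum_{t\le s}\sum_b\big(1-\bar p_t(b)\big)y_t(b)\ge s+\frac{A_s-\langle\nu,\sigma_s\rangle}{h}\ge s-\frac{\rho_T}{h}.$$

The two occurrences of $s$ cancel, leaving

$$U_T\le(k-1)vT+O(\Gamma_T+\rho_T).$$

The implied constant depends only on the game and on $v$. Letting $T\to\infty$ and then $v\downarrow V$ proves part 1 of Theorem 4. ∎

### 6.4 A game that approaches the bound

Fix an integer $N\ge2$. Put $w_j=N^{1-j}$ for $1\le j<k$, and $w_k=0$. The optimizer has actions $0,1,\dots,k-1$, and the learner's rewards are

$$r(0,\cdot)=\tfrac12(\mathbf 1+w/N),\qquad r(j,\cdot)=\tfrac12(\mathbf 1-w_je_j)\quad(1\le j<k).$$

The optimizer receives $u(0,1)=1$ and $u(j,j)=N$ for $2\le j<k$. All its other payoffs are zero.

**The Stackelberg value.** Suppose that $j\in\{2,\dots,k-1\}$ is a best response to $\xi$. Comparing $j$ with action $k$ gives $\xi(j)\le\xi(0)/N$, so $u(\xi,j)\le1$. Learner actions $1$ and $k$ never pay the optimizer more than $1$. The pure action $0$ has best response $1$ and earns $1$. Hence $V=1$.

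**The strategy.** Use epochs with $d$ and $n$ as in Section 4.1. Play action $0$ for $Nn$ rounds. Then play each of the actions $1,\dots,k-1$ for $n$ rounds, in this order. The first part puts each learner action $j$ ahead of action $k$ by $nw_j/2$. Playing $j$ removes exactly this advantage, so every epoch begins and ends in a tie.

**The payoff.** After $\tau$ rounds of the first part, learner action $1$ leads by at least $\tau/(4N)$. By (3), this part earns $Nn-o(n)$.

After $\tau$ rounds of optimizer action $j$, learner action $j$ leads by

$$\tfrac12\big(w_j(n-\tau)-w_{j+1}n\big)\ge\tfrac12w_j\big((1-1/N)n-\tau\big).$$

This is at least $d$ for $(1-1/N)n-O(d)$ rounds. By (3), each $j\ge2$ earns at least $(N-1)n-o(n)$. An epoch lasts $(N+k-1)n$ rounds, and an unfinished epoch is negligible. Therefore

$$\liminf_{T\to\infty}\frac{U_T}{T}\ge\frac{(k-1)(N-1)}{N+k-1}.$$

Taking $N$ large proves part 2 of Theorem 4. ∎

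### 6.5 Are both assumptions needed?

**Proposition 3.**

1. *For mean-based algorithms without a regret guarantee, part 1 of Theorem 4 holds with $k$ in place of $k-1$, and this factor is attained.*
2. *For no-regret algorithms that need not be mean-based, no finite factor is valid when $k\ge3$.*

The proof is in Appendix A.3. Thus the mean-based property makes exploitation unavoidable, but it also limits exploitation in a way that the no-regret property does not.

## 7 Conclusion

Rooted spanning trees describe the worst-case reward matrices of mean-based learning. Every mixture of trees can be forced on every mean-based algorithm, and Exp3 stays below such a mixture with bandit feedback alone. A different rate, a different mean-based algorithm, or full feedback cannot improve the leading term of its regret against any modification rule.

The factor $k-1$ appears twice. It is the largest factor by which swapping actions can outperform Exp3. It is also the worst-case factor by which an optimizer can beat its Stackelberg value against any mean-based no-regret algorithm.

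Two questions remain. We have not optimized the sublinear error terms. Also, for optimizer payoffs in $[0,1]$, Theorem 4 bounds the *additive* gain per round by $\frac{k-2}{k-1}$, and we do not know the best constant.

## A Additional proofs

### A.1 Regret of Exp3 within a subset

*Proof of Lemma 1.* Define

$$L_\eta(y)=\frac1\eta\log\Big(\frac1{|C|}\sum_{b\in C}e^{\eta y(b)}\Big).$$

By Jensen's inequality, $L_\eta(y)$ is nondecreasing in $\eta$. It lies between $\max_Cy-(\log k)/\eta$ and $\max_Cy$, and $L_\eta(0)=0$.

We have $0\le\eta_t\hat x_{t+1}(b)\le k\eta_t/\epsilon_t\le k$. Using $e^z\le1+z+e^kz^2$ on $[0,k]$ and $\log(1+z)\le z$, we obtain

$$\begin{aligned}
L_{\eta_{t+1}}(\hat\sigma_{t+1})-L_{\eta_t}(\hat\sigma_t)
&\le\frac1{\eta_t}\log\sum_{b\in C}q^C_{t+1}(b)e^{\eta_t\hat x_{t+1}(b)}\\
&\le\sum_{b\in C}q^C_{t+1}(b)\big(\hat x_{t+1}(b)+e^k\eta_t\hat x_{t+1}(b)^2\big).
\end{aligned} \tag{12}$$

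Given the past, $\hat x_{t+1}(b)$ has mean $x_{t+1}(b)$ and second moment at most $k/\epsilon_t$. Taking expectations and summing gives, for every $b\in C$,

$$\sigma_T(b)\le\mathbb E\sum_{t=1}^T\langle q^C_t,x_t\rangle+\frac{\log k}{\eta_T}+ke^k\sum_{t<T}\frac{\eta_t}{\epsilon_t}.$$

The last two terms are $O(T^{11/12})$. ∎

### A.2 The tree value of a rule

*Proof of Proposition 1.* Every good action lies in $\phi([k])$. Suppose that all actions of an isolated cycle are good for $f$. Then $f$ agrees with the inverse of $\phi$ on that cycle. The only cycle of $f$ is its root, so the isolated cycle consists of the root alone. This proves

$$\kappa(\phi)\le|\phi([k])|-c(\phi)+\iota(\phi).$$

For the converse, let $S$ contain all actions outside $\phi([k])$ and one action from each isolated cycle. We claim that every action can be reached from $S$ by iterating $\phi$.

Let $D$ be the set of unreachable actions. Each member of $D$ has a preimage, and all its preimages lie in $D$. By counting, $\phi$ permutes $D$ and maps nothing else into it. Thus $D$ is a union of isolated cycles. Each such cycle meets $S$, so $D$ is empty.

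Choose a root $z\in S$, taking an isolated fixed point if there is one. Make $z$ the parent of every action in $S$. For $b\notin S$, let $f(b)$ be its predecessor on a shortest $\phi$-path from $S$. This defines a tree. All $|\phi([k])|-c(\phi)$ actions outside $S$ are good, and so is $z$ when $\iota(\phi)=1$. The formula follows.

Since $\iota(\phi)\le c(\phi)$, we have $\kappa(\phi)\le k$. Equality would require a permutation with $c(\phi)=\iota(\phi)=1$, which is impossible for $k\ge2$.

Finally, split $|\phi([k])|-c(\phi)$ over the connected components of the graph of $\phi$. An isolated cycle of length $m$ contributes $m-1$. Any other component contributes its number of image points, which is at least one. Hence $\kappa(\phi)\ge1$, with equality in exactly two cases.

- All components are isolated fixed points, so $\phi$ is the identity.
- There is a single component, and it contributes one. Then $\phi$ is constant, or $k=2$ and $\phi$ exchanges the two actions. ∎

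### A.3 Examples

Two of the examples use a standard device. A *scripted* algorithm has full feedback and follows a fixed action sequence as long as the rewards follow a fixed pattern. After the first round $s$ that violates the pattern, it plays Hedge, $p_{t+1}(a)\propto\exp(\sigma_t(a)/\sqrt t)$.

If the script has bounded external regret on the pattern, this algorithm is no-regret. Indeed, apply (12) with $C=[k]$, the true rewards, and $\eta_t=t^{-1/2}$, and sum from time $s$. This gives

$$A_T-A_s\ge\max_b\sigma_T(b)-\max_b\sigma_s(b)-O(\sqrt T),$$

while $A_s\ge\max_b\sigma_s(b)-O(1)$.

*Proof of Proposition 2.* Let $\phi$ fix action $1$ and permute the other actions cyclically. The pattern repeats $e_1,\dots,e_k$, and the script plays $\phi^{-1}(b)$ when $e_b$ is due. In each period the script earns $1$, every fixed action earns $1$, and the rule $\phi$ earns $k$. The scripted algorithm is therefore no-regret and has $R_T(\phi)=\frac{k-1}{k}T-O(1)$ on the pattern. Section 5.2 gives the matching upper bound.

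The algorithm is mean-based with $\gamma_t=t^{-1/4}$. On the pattern, cumulative rewards differ by at most $1$, so no action is dominated. Under Hedge, a dominated action has probability at most $\exp(-t^{1/4})\le t^{-1/4}$. ∎

*Proof of Proposition 3.* For part 1, drop the subtracted sum in (11) and apply (10). This gives $U_T\le kvT+O(\Gamma_T)$ without any regret assumption.

For equality, let $r(i,\cdot)=\mathbf 1-e_i$ and $u(i,a)=\mathbb 1[i=a]$ for $i,a\in[k]$. A best response is an action of minimum probability under $\xi$, so $V=1/k$. Follow-the-leader, with ties broken toward the smallest index, is mean-based. If the optimizer repeats $1,\dots,k$, this learner matches it in every round. Thus $U_T=T=kVT$.

For part 2, give the optimizer two actions, with $r(i,\cdot)=e_i$ and $u(i,a)=\mathbb 1[a=3]$ for $i\in\{1,2\}$. Action $3$ is never a best response, so $V=0$. Let the optimizer alternate between $1$ and $2$, and let the script repeat $1,2,3,3$. The script has bounded external regret on this pattern, so the scripted algorithm is no-regret. Nevertheless, $U_T=T/2-O(1)$. ∎
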